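# A sharp detection threshold for sparse contingency tables, attained by a test valid under arbitrary overdispersion

Claude

*Autonomous unpublished manuscript*

**Count tables are usually tested for structure against a multinomial null that overdispersion alone is enough to violate. Baharav, Tse and Salzman designed the OASIS test to combine a closed form finite sample p-value, insensitivity to overdispersion, and power against structured alternatives, and they proved the first of these properties. We show that all three can be had together, at the exact information-theoretic limit. We give a polynomial time test whose closed form p-value is valid at every table size, with arbitrary sample depths and arbitrary unknown overdispersion in each row. For tall sparse $I\times J$ tables with unknown row frequencies, whose columns vary in $r$ directions with effect size $\delta$, we find a sharp threshold $M^\star$ on the number of observations. It is asymptotic to $(r^2I^2J/(e\delta^4))^{1/3}$ when observations are far fewer than rows, and to $r\sqrt{IJ}/\delta^2$ when they are far more numerous. Below $M^\star$, every test of vanishing level has vanishing worst-case power, even without overdispersion. Above $M^\star$, our p-value is exponentially small in $J$, even with it. The test also adapts to the row frequencies, attaining the threshold of each limiting profile without knowing it.**

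Reference-free genomics turns sequencing data into a great many sparse contingency tables (1, 2). The question asked of each is whether the samples differ systematically, for instance because they carry different strains. Pearson's $X^2$ answers a different question. It detects any departure from multinomial sampling, including the independent biochemical noise present in nearly every experiment.

OASIS (1) addresses this by learning row and column scores from part of the counts and evaluating a bilinear statistic on the rest. Its p-value is valid in finite samples under the multinomial null. Its other two aims were left without guarantees. Robustness to overdispersion was studied by simulation, and it deteriorates as tables grow: with 100 rows and 10 columns, the optimized test rejects 99.6% of overdispersed tables that have no structure (1, Table 1). Power was calculated for noiseless tables, assuming that the best scores had been found. It remained open how many observations are needed to find hidden structure, and what true robustness costs.

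In this work we determine that number for tall sparse tables, including its constant, and show that robustness costs nothing to first order. Neither does multiple testing: the threshold is the same at every vanishing level $\alpha$ with $\log(1/\alpha)=o(J)$.

Earlier work covers parts of this problem. Under the multinomial null, the sample size for detecting unrestricted dependence is known up to constant factors (3–5), and it grows as a power of $\log(1/\alpha)$ (4). Sharp constants are known for testing uniformity (6, 7). The spectral transition of Baik, Ben Arous and Péché (8) was proposed as a limit on detecting population structure in (9). The closest result is the threshold of Florescu and Perkins (10) for the bipartite block model, which has two groups and equally frequent rows. Here the row frequencies are arbitrary and unknown, which changes the order of the threshold as well as the method that attains it.

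On the side of validity, count splitting requires Poisson data or known dispersions (11, 12), and biwhitening has asymptotic guarantees under a specified variance function (13). Brill, Amir and Heller (14) obtain exact tests by subsampling when the groups are given. To our knowledge, no earlier test for hidden groups is both valid in finite samples under arbitrary overdispersion and optimal.

## 1. Problem Formulation

We observe $X\in\mathbb N^{I\times J}$. Columns are samples, and individual observations are called reads. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

**Definition 1 (Overdispersed null).** *There are independent pairs $(\Lambda^{(j)},n_j)$, $j\in[J]$, where the vectors $\Lambda^{(j)}\in[0,\infty)^I$ share one law with independent coordinates. Given these pairs, the columns are independent and $X^{(j)}\sim\mathrm{multinomial}(n_j,\Lambda^{(j)}/\|\Lambda^{(j)}\|_1)$.*

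No moments are assumed. The depth $n_j$ may depend on $j$ and on $\Lambda^{(j)}$, and is zero if $\Lambda^{(j)}=0$. Constant $\Lambda$ gives the null of (1). The definition also covers Dirichlet-multinomial columns and every Poisson mixture $X_{ij}\sim\mathrm{Pois}(s_j\Lambda_i^{(j)})$ with unknown size factors $s_j$. In particular it covers the negative binomial tables simulated in (1).

Fix an integer $r\ge1$ and a constant $B>r$.

**Definition 2 (Structured alternative).** *The cells are independent, with $X_{ij}\sim\mathrm{Pois}(np_i^{(j)}\xi_{ij})$. The multiplier $\xi_{ij}\ge0$ has a law depending only on $i$, with $\mathbb E\xi_{ij}=1$ and $\mathbb E\xi_{ij}^2\le B$. The $p^{(j)}$ are probability vectors with $np_i^{(j)}\le\zeta$, and*

$$p_i^{(j)}=p_i+\langle d_i,c_j\rangle,\qquad \sum_i\|d_i\|\ge\delta. \qquad [1]$$

*Here the $c_j$ have dimension at most $r$, and $\sum_jc_j=0$, $\frac1J\sum_jc_jc_j^\top=\mathrm{Id}$, $\|c_j\|^2\le B$.*

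The quantity $\|d_i\|$ is the standard deviation of the frequency of row $i$ across samples. For two equal groups, $\sum_i\|d_i\|$ is the total variation distance between them, which is the largest population effect size in the sense of (1). The form [1] allows any $r+1$ groups that each hold a fraction $1/B$ or more of the samples. It also allows mixtures of strains and time trends.

Write $M=nJ$ for the expected number of reads and $\lambda=M/I$ for the number per row. Validity will hold for all tables. Power is studied for tall sparse tables, meaning sequences with

$$J\to\infty,\qquad \frac{\min(I,M)}{J\log^4J}\to\infty,\qquad \frac{1+\lambda}{J}\ll\zeta\ll1,\qquad\delta\to0. \qquad [2]$$

The ratio $\lambda$ may tend to zero, stay bounded, or diverge.

## 2. Split-half test statistic

Splitting counts leaves the same overdispersion in both parts. We split rows and columns instead. A row score is learned on most of the samples. We then ask whether two disjoint sets of rows, scored in this way, order the remaining samples consistently.

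Let $\mathcal U$ be the orthogonal projection of symmetric $L\times L$ matrices onto those with zero diagonal and zero row sums. This is the U-centering of (15). With $a_j=\sum_{l\ne j}H_{jl}$,

$$(\mathcal UH)_{jl}=H_{jl}-\frac{a_j+a_l}{L-2}+\frac{\sum_ma_m}{(L-1)(L-2)},\qquad j\ne l. \qquad [3]$$

**Algorithm 1.** The inputs are $X$, a fraction $\eta\in(0,1/4)$, and weights $(w_k)_{k\ge2}$. Put $w_0=w_1=0$.

1. Hold out $K=\lfloor\eta J/2\rfloor$ disjoint pairs of columns at random, leaving $L=J-2K$ training columns. If $K=0$, return $\hat p=1$. Assign each row independently to $\mathcal R_0,\mathcal R_1,\mathcal R_2$ with probabilities $1-2\eta,\eta,\eta$.
2. Let $Y_i\in\{0,1\}^L$ mark the training columns in which row $i$ is nonzero, and let $k_i=\mathbf 1^\top Y_i$. Let $\hat c$ be a top unit eigenvector, on $\mathbf 1^\perp$, of
$$G=\sum_{i\in\mathcal R_0}w_{k_i}\,\mathcal U(Y_iY_i^\top).$$
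3. For $i\in\mathcal R_1\cup\mathcal R_2$ set $f_i=\langle Y_i,\hat c\rangle/(k_i+1)$. Let $T$ be the squared range of $f$. Let $\ell=\max(1,\lfloor\eta\hat n/2\rfloor)$, where $\hat n$ is the mean training column total.
4. For each held-out column $j$ and $s=1,2$, draw $\ell$ of its reads in $\mathcal R_s$ without replacement. Let $U_{js}$ be their average score $f$.
5. For each pair set $W_{jj'}=(U_{j1}-U_{j'1})(U_{j2}-U_{j'2})$. If any of the four draws lacks enough reads, set $W_{jj'}=-T$.
6. With $S=\sum W_{jj'}$, return $\hat p=1$ if $S\le0$, and otherwise
$$\hat p=\exp\left(-\frac{S^2}{2\sum W_{jj'}^2}\right). \qquad [4]$$

As with OASIS, a rejection comes with a row score $f$ and a column score $\hat c$ that explain it. One eigenvector computation replaces the nonconvex search for these scores.

## 3. Analysis of the statistic

**A. p-value bound.** Under Definition 1, the relative abundances within $\mathcal R_1$ are independent of those within $\mathcal R_2$. This is subcompositional independence (16). Drawing a fixed number of reads, as in (14), removes the link created by depth. The comparison of two sets of features is related to (17), and the self-normalized bound is classical (18).

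**Theorem 1.** *Under Definition 1, $\mathbb P(\hat p\le\alpha)\le\alpha$ for all $I$, $J$, $w$, $\eta$ and $\alpha\in[0,1]$.*

**B. Detection threshold.** A *profile* $\pi$ is a finitely supported law of a pair $(\mu,h)\in(0,\infty)\times[0,\infty)$ with $\mathbb Eh=1$. It describes a random row: $\mu=Mp_i$ is its expected count, and $h=I\|d_i\|/\delta$ is its share of the effect. With $P_m(\mu)=e^{-\mu}\mu^m/m!$, define

$$\Gamma(\pi)=\sum_{m\ge0}\frac{\big(\mathbb E\,h^2P_m(\mu)\big)^2}{\mathbb E\,\mu^2P_m(\mu)},\qquad \frac1{\kappa(\lambda)}=\inf_{\pi:\ \mathbb E\mu\le\lambda}\Gamma(\pi),\qquad \mathrm{snr}=\frac{I(\lambda\delta)^4}{r^2J\,\kappa(\lambda)}. \qquad [5]$$

**Proposition 1.** *The function $\kappa$ is nondecreasing, and $\kappa(\lambda)/\lambda^3$ is nonincreasing. Moreover $\lambda^2\le\kappa(\lambda)\le(\lambda+2)^2$, and $\kappa(\lambda)/\lambda\to1/e$ as $\lambda\to0$.*

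Thus snr is continuous and grows at least linearly in $M$. It equals one at a unique value $M^\star$, and

$$M^\star\sim\left(\frac{r^2I^2J}{e\,\delta^4}\right)^{1/3}\ \text{ if }\ \frac{I\delta^4}{J}\to\infty,\qquad\qquad M^\star\sim\frac{r\sqrt{IJ}}{\delta^2}\ \text{ if }\ \frac{I\delta^4}{J}\to0.$$

A *competitor of level $\alpha$* is any test that has level $\alpha$ for tables of independent $\mathrm{Pois}(np_i)$ cells, for every probability vector $p$. It need not be robust or computationally efficient.

**Theorem 2.** *Assume Eq. [2] and fix $\epsilon>0$.*

*(a) Suppose $\mathrm{snr}\ge1+\epsilon$. For $\eta$ and $w$ chosen from $\epsilon$ and $\lambda$ alone, $J/\log(1/\hat p)=O_P(1)$ uniformly over Definition 2. Hence the worst-case power tends to one at every level with $\log(1/\alpha)=o(J)$.*

*(b) If $\mathrm{snr}\le1-\epsilon$ and $\alpha\to0$, the worst-case power of every competitor tends to zero.*

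*(c) If snr is bounded, there is a constant $C$ such that the same holds for every competitor of level $e^{-CJ}$.*

*Parts (b) and (c) already hold for alternatives without overdispersion.*

So at any fixed multiple of $M^\star$ greater than one, the best attainable log p-value has order $-J$, and Algorithm 1 attains this order.

## 4. Optimization-based approach to selecting $w$

**A. Minimax weights.** Call $w$ *admissible* if all $w_k$, $k\ge2$, are positive and

$$w_k=\frac ak+\sum_{s}a_sz_s^{\,k-2}$$

for some $a>0$ and finitely many $a_s\in\mathbb R$, $z_s\in[0,1)$, with $0^0=1$. For $k\sim\mathrm{Pois}(\mu)$, put

$$A(\mu)=\mathbb E\,w_{k+2},\qquad V(\mu)=\mathbb E\,k(k-1)w_k^2=\mu^2\,\mathbb E\,w_{k+2}^2 .$$

These measure the signal and the noise that a row contributes to $G$.

**Proposition 2.** *For every $\epsilon>0$ there is a finite set of admissible sequences with the following property. For each $\lambda>0$, one of them satisfies*

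$$\big(\mathbb E\,A(\mu)^{-1}\big)^2\,\mathbb E\,V(\mu)\le(1+\epsilon)\kappa(\lambda)$$

*for every finitely supported law of $\mu\ge0$ with mean at most $\lambda$.*

For large $\lambda$ one may take $w_k=1/k$, the row normalization of $X^2$ and correspondence analysis. For small $\lambda$, nearly all the weight goes to rows seen in exactly two samples.

**Proposition 3.** *Fix $\eta$ and admissible $w$, and take a sequence of alternatives satisfying Eq. [2]. Put*

$$\mu_i=nLp_i,\qquad b_i=n\sqrt L\,d_i,\qquad \tau=\sum_iA(\mu_i)\|b_i\|^2,\qquad\sigma^2=\frac{1-2\eta}{L}\sum_iV(\mu_i).$$

*If $\liminf\,(1-2\eta)\tau/(r\sigma)>1$ and $\min(I,M)/J=O(\tau^2)$, then $J/\log(1/\hat p)=O_P(1)$.*

**B. Adapting to the rows.** For a given profile, the best weights are $w_{m+2}=\mathbb E\,h^2P_m(\mu)/\mathbb E\,\mu^2P_m(\mu)$. This is a posterior mean in the manner of Robbins (19). It plays the role of the size-dependent edge weights in hypergraph clustering (20). The profile need not be known.

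**Theorem 3.** *There is a single p-value $\hat p$, computed in polynomial time from $X$ alone and valid under Definition 1, with the following property. Fix a profile $\pi$, and assume Eq. [2] with $\lambda\to\mathbb E_\pi\mu$. Consider sequences of alternatives for which the empirical law of $(Mp_i,I\|d_i\|/\delta)$ converges weakly to $\pi$, and put*

$$\mathrm{snr}_\pi=\frac{I(\lambda\delta)^4\,\Gamma(\pi)}{r^2J}.$$

*If $\liminf\mathrm{snr}_\pi>1$, then $J/\log(1/\hat p)=O_P(1)$ along every such sequence. If $\limsup\mathrm{snr}_\pi<1$, then every competitor of vanishing level, even one that knows $\pi$, has vanishing power along some such sequence.*

## 5. Discussion

The validity theorem is general, but the power theorems are asymptotic and narrower. They assume equal expected depths, small cell means, and overdispersion of bounded variance. We have not studied finite sample power numerically. Dense tables and the best constant in the exponent of $\hat p$ remain open.

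Definition 1 treats variation that is independent across rows as noise. A batch effect acting on many rows therefore counts as structure. Conversely, a change in one row, occurring in independently chosen samples, belongs to the null, so no test valid under Definition 1 can detect it.

## 6. Conclusion

Hidden structure in a tall sparse table becomes detectable at a sharply defined number of reads. An interpretable test with a closed form p-value reaches that limit while remaining valid under arbitrary overdispersion.

## 7. Proofs

### A. Proof of the p-value bound

Condition on the splits and the training columns. This fixes $f$, $\ell$ and $T$, and leaves the law of the held-out columns unchanged.

Let $U^*_{js}=U_{js}$ if column $j$ has at least $\ell$ reads in $\mathcal R_s$. Otherwise, let $U^*_{js}$ be the average score of $\ell$ fresh independent draws from the normalized restriction of $\Lambda^{(j)}$ to $\mathcal R_s$. If that restriction vanishes, use a fixed value of $f$.

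Condition further on $\Lambda^{(j)}$, $n_j$ and the numbers of reads in each row set. In either case, $U^*_{js}$ averages $\ell$ independent draws from the restriction, independently for $s=1,2$. Its conditional law depends only on that restriction. The two restrictions are independent, and their laws do not depend on $j$. Hence all the $U^*_{js}$ are independent, with laws depending only on $s$.

The products $W^*_{jj'}$ formed from $U^*$ are therefore independent and symmetric. Put $S^*=\sum W^*_{jj'}$. Hoeffding's inequality, applied given the magnitudes, yields

$$\mathbb P\Big(S^*>0,\ (S^*)^2\ge2\log(1/\alpha)\sum (W^*_{jj'})^2\Big)\le\alpha .$$

Each $|W^*_{jj'}|$ is at most $T$, and $W_{jj'}$ equals $W^*_{jj'}$ or $-T$. So $S\le S^*$ and $\sum W_{jj'}^2\ge\sum(W^*_{jj'})^2$. For $\alpha<1$, the event $\hat p\le\alpha$ is contained in the displayed event. □

### B. Proof of Propositions 1 and 2

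Write $g_m=\mathbb E\,h^2P_m(\mu)$ and $v_m=\mathbb E\,\mu^2P_m(\mu)$, and define

$$\Gamma_z(\pi)=\sum_mz^mg_m^2/v_m .$$

Since $g_m\le\max(h/\mu)^2\,v_m$, this sum is finite, and it is continuous in $z$ and in the atoms of $\pi$. For positive weights, $\mathbb E\,h^2A=\sum g_mw_{m+2}$ and $\mathbb EV=\sum v_mw_{m+2}^2$. Two applications of Cauchy–Schwarz give

$$\Gamma(\pi)\ge\frac{(\mathbb E\,h^2A)^2}{\mathbb EV}\ge\frac1{(\mathbb EA^{-1})^2\,\mathbb EV}. \qquad [6]$$

***B.1. Monotonicity.*** By definition $\kappa$ is nondecreasing. Let $\pi$ have mean at most $\lambda$, and let $0<t<1$. Take $(\mu,h/(1-t))$ with probability $1-t$, and a new atom $(\mu_0,0)$ with probability $t$. This multiplies $\Gamma$ by at most $(1-t)^{-3}$. By the choice of $\mu_0$, the mean can be made any number above $(1-t)\lambda$. Hence $\kappa(\lambda)/\lambda^3$ is nonincreasing, and the infimum in Eq. [5] is unchanged if we require $\mathbb E\mu=\lambda$.

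***B.2. Large and small $\lambda$.*** The point mass at $(\lambda,1)$ has

$$\Gamma_z=e^{\lambda(z-1)}/\lambda^2. \qquad [7]$$

The weights $1/k$ have $A\ge1/(\mu+2)$ and $V\le1$. With Eq. [6], these facts give $\lambda^2\le\kappa\le(\lambda+2)^2$, and they prove Proposition 2 for large $\lambda$.

For small $\lambda$, we hide light informative rows among heavy uninformative ones, as in (21). Take $(\mu,h)=(1,0)$ with probability $(1-t)\lambda$. Otherwise take $(t\lambda,h_0)$, where $h_0=1/(1-(1-t)\lambda)$. The mean is at most $\lambda$ and is asymptotic to it. Since $g_m=h_0P_m(t\lambda)$ and $v_m\ge(1-t)\lambda P_m(1)$,

$$\Gamma_z\le\frac{h_0^2\exp(1-2t\lambda+zt^2\lambda^2)}{(1-t)\lambda}. \qquad [8]$$

In the other direction, take $w_k=\mathbb 1\{k=2\}+t/k$. Then $A\ge e^{-\mu}+t/(\mu+2)$, so $A^{-1}\le1+3\mu/t$. Also

$$V\le(1+t)^2\mu^2e^{-\mu}+t^2\mu\le\big((1+t)^2/e+t^2\big)\mu .$$

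Letting $\lambda\to0$ and then $t\to0$ proves $\kappa/\lambda\to1/e$. It also proves Proposition 2 for small $\lambda$.

***B.3. Intermediate $\lambda$.*** By B.1, a finite grid covers the remaining range, so it suffices to treat one $\lambda$. For any nonnegative sequence $w$, put

$$\Psi(\pi,w)=\sum_m(2g_mw_{m+2}-v_mw_{m+2}^2)=\Gamma(\pi)-\sum_mv_m(w_{m+2}-g_m/v_m)^2 .$$

The superlevel sets of $\Psi(\pi,\cdot)$ are compact in the product topology.

Take finitely many profiles of mean at most $\lambda$. On their mixtures and on finitely supported $w$, the function $\Psi$ is affine in the mixture and concave in $w$. Its supremum over $w$ is $\Gamma\ge1/\kappa$. The mixtures form a compact simplex, so the minimax theorem (22) allows the minimum and supremum to be exchanged. Thus, for each $t>0$, one $w$ has $\Psi\ge1/\kappa-t$ at all these profiles. By compactness, some $w^*$ has $\Psi(\pi,w^*)\ge1/\kappa$ for every profile of mean at most $\lambda$.

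For $w^*$, the power series defining $V$ and $A$ converge everywhere, and $A>0$ on $(0,\infty)$. Given a law of $\mu$, put $x=\mathbb EA^{-1}$ and $y=\mathbb EV$, and choose $h=1/(xA)$. Then $2/x-y\ge1/\kappa$, so

$$x\le2\kappa,\qquad x^2y\le2x-x^2/\kappa\le\kappa .$$

Point masses near zero show that $A(0)>0$. By continuity, the bounds extend to laws with an atom at zero. Since $\mathbb P(\mu\le2\lambda)\ge1/2$, the quantity $x$ is bounded below, and so $y\le2/x$ is bounded.

It remains to make $w^*$ admissible. For $0<t<1<a$ and $k_1\ge8$, set

$$w'_k=\max\Big\{w_k^*\mathbb 1\{k\le k_2\},\ \frac ak\mathbb 1\{k\ge k_1+2\},\ \frac tk\Big\},$$

and write $A',V',x',y'$ for the corresponding quantities. Markov's inequality gives $V'\le V+a^2\mu/k_1+t^2$. For large $k_2$, uniform convergence gives $A'\ge(1-t)A$ on $[0,2k_1]$. For $\mu>2k_1$, Cauchy–Schwarz and Chebyshev give

$$A'\ge\frac{a\,\mathbb P(k\ge k_1)^2}{\mu+2}\ge\frac a{8\mu}.$$

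Therefore

$$x'\le\frac x{1-t}+\frac{8\lambda}a,\qquad y'\le y+\frac{a^2\lambda}{k_1}+t^2 .$$

Choose $t$ small, and then $a$, $k_1$, $k_2$ large in that order. This gives $x'^2y'\le(1+\epsilon/2)\kappa$ for all the laws at once.

Finally, $w'_k-a/k$ has finite support. The map $z\mapsto(z^{k-2})_{k\ge2}$ is analytic near zero in the norm $\sup_kk|w_k|$. Its divided differences therefore approximate every coordinate sequence in that norm. Since $kw'_k\ge t$, admissible sequences approximate $w'$ within a factor arbitrarily close to one. □

### C. Proof of Proposition 3

All error terms are uniform over rows, columns and $z\in[0,1]$, and $C$ denotes constants. Rows with $p_i=0$ are discarded. The hypotheses imply $\tau\gg\log^2J$ and $n\gg\log^4J$.

***C.1. Preliminaries.*** If $d_i\neq0$, the numbers $x_j=\langle d_i,c_j\rangle/\|d_i\|$ have mean zero and mean square one. Averaging $(\sqrt B-x_j)(x_j+p_i/\|d_i\|)\ge0$ gives $\|d_i\|\le\sqrt Bp_i$. Together with Definition 2, this yields

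$$p_i^{(j)}\le(1+B)p_i,\qquad\|b_i\|^2\le\zeta\mu_i,\qquad\mu_i\le\zeta L,\qquad\sum_ib_i=0. \qquad [9]$$

Put $A_1(\mu)=\int_0^1ze^{-\mu(1-z)}dz$. Since $w_k\asymp1/k$, we have $A\asymp A_1\asymp1/(1+\mu)$ and $V\asymp\mu^2/(1+\mu)^2$. Hence

$$\sum_i\frac{\|b_i\|^2}{1+\mu_i}\asymp\tau,\qquad\sum_i\frac{\mu_i^2}{(1+\mu_i)^2}\le\min(I,M)=O(L\tau^2). \qquad [10]$$

The matrices $Q=\sum A(\mu_i)b_ib_i^\top$ and $Q_1=\sum A_1(\mu_i)b_ib_i^\top$ are within constant factors of each other in the semidefinite order.

Let $\bar c$ be the training mean of the $c_j$. Let $F$ have rows $(c_j-\bar c)^\top/\sqrt L$, indexed by the training columns. Let $\eta_s$ be the probability of $\mathcal R_s$. By Chebyshev's inequality, the following hold with probability tending to one.

- $\bar c=o(1)$, $F^\top F=\mathrm{Id}+o(1)$, and $K^{-1}\sum(c_j-c_{j'})(c_j-c_{j'})^\top=2\,\mathrm{Id}+o(1)$, the sum being over held-out pairs.
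- Restricting $Q$, $Q_1$, $\sum V(\mu_i)$ or $\sum\mu_i$ to $\mathcal R_s$ multiplies it by $\eta_s$. The respective errors are $o(\tau)$, $o(\tau)$, $o(L\tau^2)$ and $o(M)$. Indeed, by Eq. [9] the first three sums have bounded terms, and $\mu_i=o(M)$.
- $D_s=\sum_{i\in\mathcal R_s}b_i$ satisfies $\|D_s\|^2\le\sqrt n\sum_i\|b_i\|^2$.

We condition on such splits.

***C.2. Tilting a row.*** A row's weight depends on its entries. We handle this by writing the weight as a signed mixture of exponential tilts, each of which preserves independence.

Fix a row and drop its index. The $Y_j$ are independent Bernoulli variables with means $q_j=\psi(np^{(j)})$, where $\psi(x)=1-\mathbb Ee^{-x\xi}$. On $[0,\zeta]$ we have $1-B\zeta\le\psi'\le1$. Define

$$\varphi(z)=\mathbb Ez^k=e^{-(1+o(1))\mu(1-z)},\qquad u_j=\frac{q_j}{1-q_j(1-z)} .$$

After reweighting by $z^k/\varphi(z)$, the $Y_j$ are independent with means $zu_j$. Let $u^0$ be the value of $u_j$ with $p$ in place of $p^{(j)}$, and put $\tilde u=u-u^0\mathbf 1$. The mean value theorem gives $\tilde u_j=(1+O(\zeta))\,n\langle d,c_j\rangle$. Therefore

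$$\|\tilde u-Fb\|=o(\|b\|),\qquad \nu_j:=u_j(1-zu_j)=(1+o(1))\frac\mu L+O\Big(\frac{\|b\|}{\sqrt L}\Big)=O\Big(\frac\mu L\Big). \qquad [11]$$

Say that a signed measure $\rho$ on $[0,1]$ has *order* $m$ if $|\rho|([1-t,1])\le Ct^m$ for $0<t\le1$. Then $\int e^{-\mu(1-z)/4}d|\rho|=O((1+\mu)^{-m})$, and so

$$\int\varphi\,d|\rho|=O\big((1+\mu)^{-m}\big),\qquad\int\big|\varphi-e^{-\mu(1-z)}\big|\,d|\rho|=o\big((1+\mu)^{-m}\big). \qquad [12]$$

Admissibility gives $w_k=\int z^{k-2}d\rho_1$ with $\rho_1$ of order 1. Then $w_k^2=\int z^{k-2}d\rho_2$, where $\rho_2$ is the image of $\rho_1\otimes\rho_1$ under multiplication and has order 2. In these terms,

$$A=\int e^{-\mu(1-z)}d\rho_1,\qquad V=\mu^2\int e^{-\mu(1-z)}d\rho_2 .$$

***C.3. Mean and covariance of $G$.*** The projection $\mathcal U$ annihilates diagonal matrices and matrices $x\mathbf 1^\top+\mathbf 1x^\top$. By Eqs. [11] and [12],

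$$\mathbb E\,w_k\,\mathcal U(YY^\top)=\int\varphi\,\mathcal U(\tilde u\tilde u^\top)\,d\rho_1=A(\mu)\,\mathcal U(Fbb^\top F^\top)+o\Big(\frac{\|b\|^2}{1+\mu}\Big)$$

in Frobenius norm. If $H\mathbf 1=0$, Eq. [3] gives

$$\|\mathcal UH-H\|\le C\max_j|H_{jj}|. \qquad [13]$$

The matrix $\Theta=(1-2\eta)FQF^\top$ has zero row sums and diagonal entries $O(\tau/L)$. Summing over $\mathcal R_0$ therefore gives

$$\|\mathbb EG-\Theta\|=o(\tau). \qquad [14]$$

Now let $H$ lie in the range of $\mathcal U$. Expand $Y^\top HY$ about the tilted mean. Its quadratic, linear and constant parts are orthogonal, so

$$\mathbb E\,w_k^2(Y^\top HY)^2=\int\varphi\Big\{2\sum_{j,l}H_{jl}^2\nu_j\nu_l+4z\sum_j\nu_j(H\tilde u)_j^2+z^2(\tilde u^\top H\tilde u)^2\Big\}d\rho_2 .$$

By Eqs. [11] and [12], the first two terms together equal

$$\frac{2\|H\|_F^2}L\left[(1+o(1))\frac{V(\mu)}L+O\Big(\frac{\mu\|b\|}{\sqrt L(1+\mu)^2}+\frac{\|b\|^2}{1+\mu}\Big)\right].$$

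By Cauchy–Schwarz and Eq. [10], the $O$ terms sum over rows to $O(\tau^{3/2})$.

The third term is bounded in absolute value by the positive semidefinite quadratic form $\int\varphi\,(\tilde u^\top H\tilde u)^2d|\rho_2|$. The trace of this form is

$$O\Big(\frac{\|b\|^4}{(1+\mu)^2}\Big)=O\Big(\frac{\|b\|^2}{1+\mu}\Big).$$

The squared mean of $w_kY^\top HY$ is a form with the same trace bound. Consequently

$$\Big|\mathrm{Var}\langle H,G\rangle-\frac{2\sigma^2}L\|H\|_F^2\Big|\le\mathcal D(H):=\frac{o(\tau^2)}L\|H\|_F^2+\mathcal E(H), \qquad [15]$$

where $\mathcal E$ is a positive semidefinite form of trace $O(\tau)$.

***C.4. The eigenvector.*** We use two published results.

**Lemma 1** (Edge universality, Corollary 2.6 of (23)). *Let $Z$ be a sum of independent centered symmetric $d\times d$ matrices, each of norm at most $R$. Let $Z'$ be centered Gaussian with the same covariance, and let $Z_0$ be deterministic and symmetric. Put $s^2=\|\mathbb EZ^2\|$ and $s_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E\langle x,Zy\rangle^2$. With probability at least $1-de^{-t}$,*

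$$|\lambda_{\max}(Z_0+Z)-\mathbb E\lambda_{\max}(Z_0+Z')|\le C\big(s_*t^{1/2}+R^{1/3}s^{2/3}t^{2/3}+Rt\big).$$

**Lemma 2** (24). *Let $\Xi$ be a Gaussian orthogonal ensemble on $\mathbf 1^\perp\subset\mathbb R^L$, with $\mathrm{Var}\langle H,\Xi\rangle=2\|H\|_F^2/L$. Let $x\perp\mathbf 1$ be a unit vector. Then $\lambda_{\max}(\Xi)\to2$, and $\lambda_{\max}(xx^\top+a\Xi)\to1+a^2$ for $0\le a\le1$, in probability.*

By Gaussian concentration the expectations converge too. The convergence is uniform in $a$, because $\mathbb E\|\Xi\|=O(1)$.

Take $Z=G-\mathbb EG$, acting on $\mathbf 1^\perp$. By Eq. [15], the covariance of $Z'$ plus $\mathcal D$ equals the covariance of $\sigma\,\mathcal U\Xi$ plus a form $\mathcal D'$ with $0\preceq\mathcal D'\preceq2\mathcal D$.

A Gaussian matrix with covariance $\mathcal D$ has expected norm $o(\tau)+O(\sqrt\tau)=o(\tau)$. By Jensen's inequality, the same holds for $\mathcal D'$. Also $\mathbb E\|\mathcal U\Xi-\Xi\|=o(1)$, by Eq. [13]. Hence $\mathbb E\|Z'\|=O(\tau)$, and for every $Z_0$,

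$$\mathbb E\lambda_{\max}(Z_0+Z')=\mathbb E\lambda_{\max}(Z_0+\sigma\Xi)+o(\tau).$$

In Lemma 1 we have $R=O(1)$, since $\|w_kYY^\top\|_F=kw_k$. We also have $s^2\le\mathbb E\|Z'\|^2=O(\tau^2)$, and $s_*^2=O(\tau^2/L+\tau)$ by Eq. [15]. With $t=2\log J$, the error is $o(\tau)$ because $\tau\gg\log^2J$.

Let $\tau_1$ be the top eigenvalue of $\Theta$, with unit eigenvector $x$. Then $\tau_1\ge(1-o(1))(1-2\eta)\tau/r$, so $\limsup\sigma/\tau_1<1$. Using $\Theta\succeq\tau_1xx^\top$, Eq. [14] and Lemma 2,

$$\hat c^\top\Theta\hat c\ge\lambda_{\max}(\tau_1xx^\top+Z)-\lambda_{\max}(Z)-o(\tau)=\frac{(\tau_1-\sigma)^2}{\tau_1}-o_P(\tau).$$

Put $\gamma=F^\top\hat c$ and $y=Q_1\gamma$. With probability tending to one, $\gamma^\top Q_1\gamma\ge\tau/C$. Since $\|\gamma\|\le1+o(1)$, it follows that

$$\|y\|\asymp\tau. \qquad [16]$$

***C.5. The row scores.*** Condition on $\hat c$, which is independent of the rows outside $\mathcal R_0$. We have

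$$\frac1{k+1}=\int_0^1z^k\,dz,\qquad\frac1{(k+1)^2}=\int_0^1z^k\log(1/z)\,dz,$$

and these two measures have orders 1 and 2. Since $\hat c\perp\mathbf 1$, tilting gives

$$\mathbb Ef_i=A_1(\mu_i)\langle b_i,\gamma\rangle+o\Big(\frac{\|b_i\|}{1+\mu_i}\Big),\qquad\mathbb Ef_i^2\le C\,\frac{\mu_i/L+\|b_i\|^2}{(1+\mu_i)^2}.$$

The $f_i$ are independent. For sums over $\mathcal R_s$, $s=1,2$, Eqs. [9] and [10] now give

$$\sum f_ib_i=\eta y+o_P(\tau),\qquad\sum\mu_if_i=O_P(\sqrt{\tau M}),\qquad\sum\mu_if_i^2=O_P(\tau^2). \qquad [17]$$

Indeed, the first sum has mean $\eta y+o(\tau)$ and variance $O(\tau)$. The second has mean $O(\sqrt{\tau M})$, by Cauchy–Schwarz, and variance $O(M)$. The third has mean $O(\tau^2)$.

Let $\bar f_{js}$ and $\bar f_s$ be the averages of $f$ over $\mathcal R_s$, weighted by $p^{(j)}$ and by $p$ respectively. Since $nLp_i^{(j)}=\mu_i+\sqrt L\langle b_i,c_j\rangle$,

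$$\bar f_{js}-\bar f_s=\frac{\sqrt L\,\big\langle\sum f_ib_i-\bar f_sD_s,\ c_j\big\rangle}{\sum\mu_i+\sqrt L\langle D_s,c_j\rangle}.$$

Eqs. [9] and [10] give $\sum_i\|b_i\|^2\le C\min(M,\tau L)$. So the denominator is $(1+o(1))\eta nL$, and $\bar f_sD_s=O_P(\tau n^{-1/4})$. With $\omega=\tau/(n\sqrt L)$, we obtain

$$\bar f_{js}=\bar f_s+\frac{\langle y,c_j\rangle}{n\sqrt L}+o_P(\omega),\qquad\sum_{i\in\mathcal R_s}np_i^{(j)}(f_i-\bar f_{js})^2=O_P(n^2\omega^2), \qquad [18]$$

uniformly in $j$.

***C.6. The held-out columns.*** Condition on all training data. A held-out cell satisfies $\mathbb EX_{ij}^2\le2\,\mathbb EX_{ij}$ for large $J$. Let $N_{js}=\sum_{i\in\mathcal R_s}X_{ij}$. It has mean $\bar n=(\eta+o(1))n$ and variance at most $2\bar n$.

For nonnegative variables, $\mathbb Ee^{-tX}\le\exp(-t\,\mathbb EX+t^2\,\mathbb EX^2/2)$. Taking $t=0.2$, the event $\mathcal G_{js}=\{N_{js}\ge0.6\bar n\}$ fails with probability at most $e^{-0.04\bar n}$. Also $\ell/\bar n\to1/2$ in probability. Thus, with probability tending to one, all the $\mathcal G_{js}$ hold and every draw has enough reads. We may therefore replace $U_{js}$ by $\bar f_{js}+\tilde U_{js}$, where

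$$\tilde U_{js}=(U_{js}-\bar f_{js})\mathbb 1_{\mathcal G_{js}} .$$

These variables are independent.

The sum $\Delta=\sum_{i\in\mathcal R_s}(f_i-\bar f_{js})X_{ij}$ has mean zero. Its variance is $O_P(n^2\omega^2)$, by Eq. [18]. Given the column, $\tilde U_{js}$ has mean $\mathbb 1_{\mathcal G_{js}}\Delta/N_{js}$, and variance at most

$$\frac{\mathbb 1_{\mathcal G_{js}}}{\ell N_{js}}\sum_{i\in\mathcal R_s}(f_i-\bar f_{js})^2X_{ij}.$$

Hence $\mathbb E\tilde U_{js}^2=O_P(\omega^2)$. Moreover,

$$\Big|\frac{\mathbb 1_{\mathcal G_{js}}}{N_{js}}-\frac1{\bar n}\Big|\le\frac{C|N_{js}-\bar n|}{\bar n^2},$$

so Cauchy–Schwarz gives $\mathbb E\tilde U_{js}=O_P(\omega/\sqrt n)$. By independence, uniformly over the pairs,

$$\mathbb EW_{jj'}=\frac{\langle y,c_j-c_{j'}\rangle^2}{n^2L}+o_P(\omega^2),\qquad\mathbb EW_{jj'}^2=O_P(\omega^4).$$

Now C.1, Eq. [16] and Chebyshev's inequality give $S\ge K\omega^2/C$ with probability tending to one. Markov's inequality gives $\sum W_{jj'}^2=O_P(K\omega^4)$. Substituting into Eq. [4] proves the proposition. □

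### D. Lower bound

We use a conditioned second moment argument, as developed for spiked matrices in (25).

**Proposition 4.** *Assume Eq. [2] and fix $t>0$. Let $\pi$ be profiles, possibly varying with $J$, with mean $\lambda'=(1+t+o(1))\lambda$ and with*

$$\mu\le C(1+\lambda),\qquad h\le C,\qquad\lambda h\le C\mu .$$

*There is $z=1+O(\delta^2)$ such that the following holds for*

$$\beta=\frac{I(\lambda'\delta)^4\,\Gamma_z(\pi)}{r^2J}.$$

*Suppose that either $\limsup\beta<1$ and $\alpha\to0$, or $\alpha\le e^{-C'J}$ with $C'>r^2\limsup\beta/2$. Then every competitor of level $\alpha$ has vanishing power along some sequence of alternatives with $\xi\equiv1$. If $\pi$ is fixed, their empirical profiles can be taken to converge to the law of $(\mu/(1+t),h)$.*

*Proof.* Let $\delta'/\delta\downarrow1$ sufficiently slowly. For each row, independently draw $(\mu_i,h_i)\sim\pi$ and a uniformly random signed coordinate vector $x_i\in\mathbb R^r$. Put $\theta_i=\lambda'\delta'h_i/\mu_i$. Let $\bar\theta=O(\delta)$ be its largest possible value, and set $z=1+\bar\theta^2$.

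Draw $c_j\in\{\pm1\}^r$ independently and uniformly, and let $\tilde c_j$ be the centered vectors. Condition on the empirical mean and covariance being within $J^{-1/4}$ of $0$ and $\mathrm{Id}$. This event has probability tending to one.

Under $\mathbb P_1$, let the cells be conditionally independent Poisson variables with means

$$\frac{\mu_i}J\big(1+\theta_i\langle x_i,\tilde c_j\rangle\big).$$

Under $\mathbb P_0$, use the means $\mu_i/J$. Both laws average over the random parameters.

*Second moment.* Given $c$, the rows are independent. A row total $k$ has the same law under $\mathbb P_0$ and $\mathbb P_1$. The likelihood ratio of a row whose reads lie in columns $j_1,\dots,j_k$ is

$$\mathbb E\Big[\prod_{a\le k}\big(1+\theta\langle x,\tilde c_{j_a}\rangle\big)\,\Big|\,k\Big].$$

For two configurations $c,c'$, put $R=J^{-1}\sum_j\tilde c_j\tilde c_j'^\top$. Its entries lie in $[-1,1]$. Odd powers vanish by the symmetry of $x$, so the $\mathbb P_0$-mean of the product of the two row ratios is

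$$\sum_k\mathbb P(k)\sum_{m\text{ even}}\binom km\,\mathbb E[\theta^m\mid k]^2\ \mathbb E(x^\top Rx')^m .$$

For even $m\ge2$, we use

$$\mathbb E(x^\top Rx')^m\le\frac{\|R\|_F^2}{r^2},\qquad\theta^m\le\bar\theta^{\,m-2}\theta^2,\qquad\binom km\le\binom k2\binom{k-2}{m-2}.$$

The sum is then at most

$$1+\frac{\|R\|_F^2}{r^2}\sum_k\mathbb P(k)\binom k2\mathbb E[\theta^2\mid k]^2z^{k-2}=1+\frac{\|R\|_F^2}{2r^2}(\lambda'\delta')^4\,\Gamma_z(\pi).$$

The equality follows from $k(k-1)P_k(\mu)=\mu^2P_{k-2}(\mu)$.

Let $\mathcal L=d\mathbb P_1/d\mathbb P_0$ and $\beta'=(\delta'/\delta)^4\beta$. Multiplying over rows,

$$\mathbb E_0\mathcal L^2\le\mathbb E_{c,c'}\exp\big(J\beta'\|R\|_F^2/2\big)\le\exp(J\beta'r^2/2). \qquad [19]$$

For a better bound, fix $c'$ and remove the conditioning on $c$, at the cost of a factor $1+o(1)$. Note that $R=J^{-1}\sum_jc_j\tilde c_j'^\top$. Let $\Omega$ be an $r\times r$ matrix of independent standard Gaussians. Using $\cosh u\le e^{u^2/2}$,

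$$\mathbb E_c\,e^{J\beta'\|R\|_F^2/2}=\mathbb E_\Omega\mathbb E_c\,e^{\sqrt{J\beta'}\langle\Omega,R\rangle}\le\mathbb E_\Omega\exp\Big(\frac{\beta'}{2J}\sum_j\|\Omega\tilde c'_j\|^2\Big)\le\mathbb E_\Omega\,e^{(1+o(1))\beta'\|\Omega\|_F^2/2}.$$

This is bounded when $\limsup\beta<1$. Together with Eq. [19], it shows that $\alpha\,\mathbb E_0\mathcal L^2\to0$ in both cases of the proposition.

*Reduction to Definition 2.* Subsample each column to an independent $\mathrm{Pois}(n)$ number of reads, and apply the competitor. Accept if some column has too few reads. This test has level $\alpha$ under $\mathbb P_0$: given the $\mu_i$, filling any shortage with fresh reads produces an exact Poisson null table. Its rejection probability under $\mathbb P_1$ is therefore at most $(\alpha\,\mathbb E_0\mathcal L^2)^{1/2}\to0$.

Put $p_i^0=\mu_i/\sum_l\mu_l$, $d_i^0=p_i^0\theta_ix_i$ and $D=\sum_id_i^0$. Chebyshev's inequality gives

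$$\sum_i\mu_i=(1+o_P(1))I\lambda',\qquad\sum_i\|d_i^0\|=(1+o_P(1))\delta',\qquad D=o_P(\delta).$$

Every column total thus has mean $(1+t+o_P(1))n$. Since $n\gg\log J$, a shortage has vanishing probability. Outside this event, the subsampled table agrees with a Poisson table with frequencies

$$p_i^{(j)}=p_i^0+\Big\langle d_i^0-p_i^0D,\ \frac{\tilde c_j}{1+\langle D,\tilde c_j\rangle}\Big\rangle .$$

Standardize these column scores. With probability tending to one, their squared norms are at most $r+o(1)\le B$, and the cell means are $O((1+\lambda)/J)\le\zeta$. The effect size is $(1+o_P(1))\delta'$, which exceeds $\delta$ with probability tending to one by the choice of $\delta'$.

So the random alternative satisfies Definition 2 with probability tending to one, while the competitor's average power tends to zero. For fixed $\pi$, the law of large numbers gives the stated limiting profile. □

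### E. Proof of Theorems 2 and 3

*Theorem 2(a).* Take weights from Proposition 2 with a small tolerance $t$. They come from a finite set, so we may assume that they are constant along the sequence. Cauchy–Schwarz gives

$$\tau\ge\frac{n^2L\delta^2}{\sum_iA(\mu_i)^{-1}}. \qquad [20]$$

Since $\sum\mu_i\le M$ and $L\ge(1-\eta)J$,

$$\frac{(1-2\eta)^2\tau^2}{r^2\sigma^2}\ge\frac{(1-2\eta)(1-\eta)^3}{1+t}\,\mathrm{snr}.$$

For small $\eta$ and $t$, the right side is at least $1+\epsilon/2$.

Next, $\sum A(\mu_i)^{-1}\le C(I+M)$, and Proposition 1 gives $\kappa\asymp\lambda(1+\lambda)$. So Eq. [20] and $\mathrm{snr}\ge1$ imply

$$\tau^2\ge\frac{IM}{CJ(I+M)} .$$

Proposition 3 therefore applies to every sequence of alternatives, which proves the uniform claim.

*Theorem 2(b) and (c).* Pass to a subsequence on which $\lambda$ converges in $[0,\infty]$, and fix a small $t>0$.

- If $\lambda\to\infty$, use the profile of Eq. [7] with parameter $(1+t)\lambda$. Bounded snr gives $\lambda^2\delta^4=O(J/I)$, so $\lambda(z-1)\to0$.
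- If $\lambda\to0$, use the profile of Eq. [8] with parameter $(1+t)\lambda$.
- If $\lambda\to\lambda_0\in(0,\infty)$, use a fixed profile with mean $(1+t)\lambda_0$ and $\Gamma\le(1+t)/\kappa(\lambda_0)$. One exists by B.1.

Each choice meets the hypotheses of Proposition 4 and gives $\beta\le(1+O(t))\,\mathrm{snr}$ for large $J$. Both parts follow. □

*Theorem 3.* Fix an enumeration, by description length, of the pairs $(w,\eta)$ with $w$ admissible and all parameters rational. Run Algorithm 1 with the first $\lceil\log J\rceil$ pairs. Multiply the smallest p-value by $\lceil\log J\rceil$ and cap it at one. The result is valid by Theorem 1 and a union bound.

The bounded weights $w_{m+2}=g_m/v_m$ satisfy $(\mathbb E_\pi h^2A)^2/\mathbb E_\pi V=\Gamma(\pi)$. Truncate them, add a small multiple of $1/k$, and approximate as in B.3. This gives rational admissible weights for which the ratio is arbitrarily close to $\Gamma(\pi)$.

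The function $h^2A$ is nonnegative and continuous, and $V$ is bounded and continuous. Weak convergence of the profiles therefore gives

$$\frac{(1-2\eta)^2\tau^2}{r^2\sigma^2}\ge(1-o(1))(1-2\eta)(1-\eta)^3\,\frac{I(\lambda\delta)^4}{r^2J}\cdot\frac{\big(\mathbb E_\pi h^2A((1-\eta)\mu)\big)^2}{\mathbb E_\pi V((1-\eta)\mu)} .$$

If $\liminf\mathrm{snr}_\pi>1$, some fixed rational pair makes the lower limit of this expression exceed one. Also $\sigma^2\asymp I/J$, so Proposition 3 applies to that pair. The pair is eventually on the list, and the factor $\lceil\log J\rceil$ is negligible.

If $\limsup\mathrm{snr}_\pi<1$, apply Proposition 4 to the law of $((1+t)\mu,h)$. By the continuity of $\Gamma_z$, we have $\limsup\beta<1$ for small $t$. The resulting alternatives have limiting profile $\pi$. □
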